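\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathcal P}
\newcommand{\Pe}{\mathcal P_\epsilon}
\newcommand{\X}{\mathbf X}
\newcommand{\E}{\mathbf E}
\newcommand{\tv}[1]{\left\|#1\right\|_{TV}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Short proofs of error bounds for approximating Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian computation often runs a cheap approximation of a Markov kernel in place of the kernel itself. Johndrow, Mattingly, Mukherjee and Dunson bounded the resulting error in time averages under a Doeblin condition. We derive their total variation theorem from the definition of the norm in one displayed line and an averaging step, with no telescoping expansion, coupling or auxiliary lemma. The recursion behind this proof is known, and the saving lies in how it is reached. One application of Cauchy--Schwarz then bounds the mean squared error from every starting measure. At stationarity this halves their variance term, and a two-state chain attains the new bound.
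\end{abstract}

\noindent\textbf{Keywords:} approximate MCMC; Doeblin condition; perturbation theory; total variation.

\section{Introduction}

Expectations under a Bayesian posterior $\mu$ can rarely be computed exactly. Markov chain Monte Carlo (MCMC) estimates them by time averages along a chain whose kernel $\P$ leaves $\mu$ invariant. When a step of $\P$ is expensive, one may simulate a nearby kernel $\Pe$ instead, and the time averages then acquire a bias.

Johndrow, Mattingly, Mukherjee and Dunson \cite{JMMD} quantify this error when $\P$ mixes uniformly and $\Pe$ is uniformly close to it. Their main theorem \cite[Theorem 2.4]{JMMD} is a sharp total variation bound for the averaged law of the approximating chain. Two bounds on mean squared error accompany it \cite[Theorems 2.5 and 2.6]{JMMD}.

Bounds of the first kind have been proved in three ways. The proof in \cite{JMMD}, like that of Rudolf and Schweizer \cite[Theorem 3.1]{RS}, expands $\Pe^n-\P^n$ as a telescoping sum; see also Mitrophanov \cite{Mit}. Johndrow and Mattingly \cite{JMa} and Rudolf, Smith and Quiroz \cite[Theorem 19.2.1]{RSQ} couple the two chains. The shortest route we know is a one-step recursion, used by Korattikara, Chen and Welling \cite[Appendix C]{KCW} and by Johndrow and Mattingly \cite[Corollary 1.6 and (8)]{JMb}. It takes as input that $\P$ contracts distances between measures, which in this setting is Dobrushin's theorem \cite{Dob}, and adds the perturbation by the triangle inequality. Mean squared error has been treated through covariance estimates \cite{JMMD,NR} and through the Poisson equation \cite{JMa,JMb}.

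We reach the recursion directly, by following a single test function through one step. The device is to subtract a constant from $\P f$. It comes from the classical description of Dobrushin's coefficient by oscillations (see \cite[Section 3]{AS}), and it is also central in \cite{HM}. Applied with the perturbation in place, it removes the contraction theorem as a separate step. For the total variation theorem alone, the gain over \cite{KCW,JMb} is small: a reader who takes Dobrushin's theorem for granted will find the proofs about equally long, and we claim no new principle. The direct argument does go further, since it also covers the weaker hypothesis treated by coupling in \cite{JMa}, under which the required contraction can fail.

The saving is larger for the three main results of \cite{JMMD} taken together. One short argument replaces their covariance lemma and their separate stationary and nonstationary proofs, and it gives a better constant. It also shows that their nonstationary bound needs a restriction on the Doeblin constant chosen for $\Pe$. None of our proofs relies on a cited result.

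\section{Basic error bounds}

Statements 2.4, 2.5 and 2.6 below correspond to the theorems with the same numbers in \cite{JMMD}.

\subsection{Preliminaries}

Let $\P$ and $\Pe$ be Markov kernels on a measurable space $\X$, and let $\mu$ be a probability measure with $\mu\P=\mu$. All functions are bounded and measurable. For probability measures $\nu,\nu'$ we use the normalization of \cite{JMMD},
\[
\tv{\nu-\nu'}=\sup_{0\le f\le1}(\nu f-\nu' f).
\]
Replacing $f$ by $1-f$ shows that this is symmetric. After a shift and a rescaling, the definition reads
\begin{equation}\label{eq:def}
|\nu g-\nu' g|\le \ell\,\tv{\nu-\nu'}
\quad\text{if $g$ has values in an interval of length $\ell$.}
\end{equation}

\begin{assumption}[Doeblin]\label{a:doeblin}
For some $0<\alpha\le1$ and all $x,y\in\X$,
\[
\tv{\P(x,\cdot)-\P(y,\cdot)}\le1-\alpha .
\]
\end{assumption}

\begin{assumption}[Approximation error]\label{a:approx}
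For some $\epsilon\ge0$ and all $x\in\X$,
\[
\tv{\P(x,\cdot)-\Pe(x,\cdot)}\le\epsilon .
\]
\end{assumption}

These are slightly weaker than the assumptions of \cite{JMMD}, which have strict inequalities and require $\epsilon<\alpha$.

\begin{remark}\label{r:alpha}
Throughout, $\alpha_\epsilon\in[0,1]$ denotes any number such that
$\tv{\Pe(x,\cdot)-\Pe(y,\cdot)}\le1-\alpha_\epsilon$ for all $x,y$. If $\epsilon\le\alpha/2$, the triangle inequality allows $\alpha_\epsilon=\alpha-2\epsilon$. This is the value constructed in the proof of \cite[Remark 2.1]{JMMD}.
\end{remark}

Let $X_k^\epsilon$ be the chain with kernel $\Pe$ and initial law $\nu$. For $n\ge1$ put
\[
\widehat f_n^\epsilon=\frac1n\sum_{k=0}^{n-1}f(X_k^\epsilon),\qquad
\Delta=\E\big(\widehat f_n^\epsilon-\mu f\big)^2,
\]
and write $|f|_*=\inf_c\|f-c\|_\infty=\frac12(\sup f-\inf f)$. The bounds involve the two averages
\[
A(n,a)=\frac1n\sum_{k=0}^{n-1}(1-a)^k,\qquad
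S(n,a)=\frac1{n^2}\sum_{j,k=0}^{n-1}(1-a)^{|j-k|},
\]
with $0^0=1$. For $a>0$ they have the closed forms that appear in \cite{JMMD},
\[
A(n,a)=\frac{1-(1-a)^n}{na},\qquad
S(n,a)=\frac{2-a}{na}-\frac{2(1-a)\big(1-(1-a)^n\big)}{n^2a^2}.
\]

\subsection{Main results}

\begin{theorem}\label{t:tv}
Under Assumptions \ref{a:doeblin} and \ref{a:approx}, every probability measure $\nu$ satisfies
\[
\tv{\mu-\frac1n\sum_{k=0}^{n-1}\nu\Pe^k}\le B_n:=
\frac\epsilon\alpha+\Big(\tv{\mu-\nu}-\frac\epsilon\alpha\Big)\frac{1-(1-\alpha)^n}{n\alpha}.
\]
\end{theorem}

\begin{proof}
Put $\nu_k=\nu\Pe^k$ and $d_k=\tv{\nu_k-\mu}$, and let $0\le f\le1$. The assumptions say that $h=\P f-\inf\P f$ has values in $[0,1-\alpha]$ and that $\Pe f\le\P f+\epsilon$. Since $\mu f=\mu\P f$,
\begin{equation}\label{eq:step}
\nu_{k+1}f-\mu f\;\le\;\epsilon+\nu_k\P f-\mu\P f\;=\;\epsilon+\nu_kh-\mu h\;\le\;\epsilon+(1-\alpha)d_k .
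\end{equation}
The supremum over $f$ gives $d_{k+1}-\epsilon/\alpha\le(1-\alpha)(d_k-\epsilon/\alpha)$. Hence
\[
\nu_kf-\mu f\le d_k\le\epsilon/\alpha+(1-\alpha)^k(d_0-\epsilon/\alpha).
\]
Average over $0\le k<n$ and take the supremum over $f$.
\end{proof}

Multiplying out $B_n$ gives exactly the three terms of \cite[Theorem 2.4]{JMMD}, so this completes the proof of the main theorem. It also controls the bias of $\widehat f_n^\epsilon$, which leaves only the variance.

\begin{theorem}\label{t:mse}
Under Assumptions \ref{a:doeblin} and \ref{a:approx}, for every $\nu$ and $f$,
\begin{equation}\label{eq:mse}
\Delta\le|f|_*^2\,\big(4B_n^2+S(n,\alpha_\epsilon)\big).
\end{equation}
If $\nu$ is invariant for $\Pe$, then $\tv{\mu-\nu}\le\epsilon/\alpha$ and
\begin{equation}\label{eq:stat}
\Delta\le|f|_*^2\,\Big(\frac{4\epsilon^2}{\alpha^2}+S(n,\alpha_\epsilon)\Big).
\end{equation}
\end{theorem}

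\begin{proof}
Theorem \ref{t:tv} and \eqref{eq:def} give $|\E\widehat f_n^\epsilon-\mu f|\le2|f|_*B_n$. For any function $g$, \eqref{eq:def} gives $|\Pe g|_*\le(1-\alpha_\epsilon)|g|_*$. Also $\var g(X_j^\epsilon)\le\inf_c\E(g(X_j^\epsilon)-c)^2\le|g|_*^2$. So for $j\le k$, by the Markov property and Cauchy--Schwarz,
\[
\cov\big(f(X_j^\epsilon),f(X_k^\epsilon)\big)
=\cov\big(f(X_j^\epsilon),(\Pe^{k-j}f)(X_j^\epsilon)\big)
\le(1-\alpha_\epsilon)^{k-j}|f|_*^2 .
\]
Summing gives $\var\widehat f_n^\epsilon\le|f|_*^2S(n,\alpha_\epsilon)$, and adding the squared bias gives \eqref{eq:mse}. If $\nu$ is invariant, then $d_0=d_1\le\epsilon+(1-\alpha)d_0$ by \eqref{eq:step}. Thus $d_0\le\epsilon/\alpha$ and $0\le B_n\le\epsilon/\alpha$.
\end{proof}

Inequality \eqref{eq:stat} is \cite[Theorem 2.5]{JMMD} with $S$ in place of $2S$. The covariance step is the standard argument for Gr\"uss's inequality, and an $L^2$ counterpart for stationary chains is \cite[Corollary 13]{NR}. Because it uses only the ranges of the functions, the initial law does not enter.

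The form in which \cite{JMMD} states its nonstationary bound follows from \eqref{eq:mse} by the arithmetic in the Appendix.

\begin{corollary}\label{c:general}
Let Assumptions \ref{a:doeblin} and \ref{a:approx} hold with $\epsilon<\alpha/2$. Suppose that $0<\alpha_\epsilon\le\alpha$ and $8\epsilon\alpha_\epsilon\le\alpha^2$, as is always the case for $\alpha_\epsilon=\alpha-2\epsilon$. Then for every $\nu$ and $f$,
\begin{equation}\label{eq:general}
\Delta\le|f|_*^2\,\Big(\frac{4\epsilon^2}{\alpha^2}+2S(n,\alpha_\epsilon)+4A(n,\alpha_\epsilon)^2\Big).
\end{equation}
\end{corollary}

The absolute continuity of $\nu$ assumed in \cite[Theorem 2.6]{JMMD} is not needed. Some restriction on $\alpha_\epsilon$ is needed, as Section \ref{s:sharp} shows.

\begin{remark}\label{r:cross}
The proof of Theorem \ref{t:tv} survives when Assumption \ref{a:doeblin} is weakened to the cross-Doeblin condition of \cite{JMa}: for some $0<\alpha\le1$,
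\[
\tv{\Pe(x,\cdot)-\P(y,\cdot)}\le1-\alpha+\epsilon\quad\text{for all }x,y .
\]
Put $c=\inf\P f$ and $h=\min\{\P f-c,\,1-\alpha\}$. Then $\Pe f$ is at most $\P f+\epsilon$ and also at most $c+1-\alpha+\epsilon$, so
\[
\Pe f-\epsilon\le c+h\le\P f .
\]
This gives $\nu_{k+1}f-\mu f\le\epsilon+\nu_kh-\mu h$, and the rest is unchanged. With $\nu'\P^k$ in place of $\mu$ at time $k$, the same argument gives the first inequality of \cite[Theorem 5]{JMa}, whose $\alpha$ is our $\alpha-\epsilon$.

Here $\P$ need not contract by the factor $1-\alpha$. For $0<\epsilon\le\alpha/2$, let $\P$ and $\Pe$ switch between two states with probabilities $\alpha/2-\epsilon$ and $\alpha/2$ respectively. Both hypotheses hold, yet the rows of $\P$ are at distance $1-\alpha+2\epsilon$.
\end{remark}

\subsection{Sharpness}\label{s:sharp}

We use the two-state example of \cite{JMa,JMMD} with the roles of its kernels exchanged, so that the approximating kernel is the symmetric one. Let $\X=\{-1,1\}$, $f(x)=x$ and $0\le\epsilon\le\alpha/2$, and put $b=\epsilon/\alpha$. With the state $-1$ listed first, take
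\[
\P=\begin{pmatrix}1-\frac\alpha2+\epsilon&\frac\alpha2-\epsilon\\[2pt]
\frac\alpha2+\epsilon&1-\frac\alpha2-\epsilon\end{pmatrix},\qquad
\Pe=\begin{pmatrix}1-\frac\alpha2&\frac\alpha2\\[2pt]
\frac\alpha2&1-\frac\alpha2\end{pmatrix}.
\]
Both assumptions hold, with $\alpha_\epsilon=\alpha$, $|f|_*=1$ and $\mu f=-2b$. Since $\Pe f=(1-\alpha)f$ and $f^2=1$, every initial law gives
\[
\E f(X_k^\epsilon)=(1-\alpha)^k\,\nu f,\qquad
\E f(X_j^\epsilon)f(X_k^\epsilon)=(1-\alpha)^{|j-k|}.
\]
Therefore
\begin{equation}\label{eq:exact}
\Delta=4b^2+4b\,(\nu f)\,A(n,\alpha)+S(n,\alpha).
\end{equation}

For $\nu f\ge0$ we have $\tv{\mu-\nu}=b+\nu f/2$, and both sides in Theorem \ref{t:tv} equal $b+(\nu f)A(n,\alpha)/2$. This recovers the sharpness shown in \cite{JMa}. The right side of \eqref{eq:mse} then exceeds \eqref{eq:exact} by only $(\nu f)^2A(n,\alpha)^2\le(n\alpha)^{-2}$. The uniform measure is invariant for $\Pe$ and has $\nu f=0$, so \eqref{eq:stat} is attained for every $n$.

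Finally, take $\alpha=\alpha_\epsilon=1/2$, $\epsilon=1/5$, $\nu=\delta_1$ and $n=100$. With $q=1-2^{-100}$ we have $A=0.02q$ and $S=0.03-0.0004q$. By \eqref{eq:exact}, $\Delta$ exceeds the right side of \eqref{eq:general} by
\[
4bA-S-4A^2=0.0324q-0.03-0.0016q^2>0.0007 .
\]
By continuity, the violation persists if the constant $\alpha$ is lowered and $\epsilon$ raised slightly, with the kernels and $\alpha_\epsilon$ fixed, to make the assumptions strict. So \cite[Theorem 2.6]{JMMD} is false if $\alpha_\epsilon$ may be any valid constant in $(\alpha-2\epsilon,\alpha+2\epsilon)$. The obstruction is $4bA$, the cross term between the asymptotic bias and the bias due to the start. Inequality \eqref{eq:mse} keeps this term and holds for every valid $\alpha_\epsilon$.

\section{Discussion}

The bounds above come from tracking the length of the range of a test function. The perturbation shifts an expectation by at most $\epsilon$ times that length, and each kernel shrinks the length by a fixed factor. The first fact together with shrinkage under $\P$ controls the bias, while shrinkage under $\Pe$ controls the variance.

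The numerical study of mean squared error in \cite{JMMD} assumes a stationary start and $\alpha_\epsilon=\alpha$, and it uses a conservative comparison because the worst case was not identified there. For $\epsilon\le\alpha/2$ and $|f|_*=1$, that worst case is exactly $4\epsilon^2/\alpha^2+S(n,\alpha)$, by \eqref{eq:stat} and \eqref{eq:exact}. We have not determined it when $\alpha_\epsilon\ne\alpha$. Nor have we revisited the applications in \cite{JMMD} to logistic regression and Gaussian processes.

\appendix
\section{Proof of Corollary \ref{c:general}}

For $\alpha_\epsilon=\alpha-2\epsilon$, the condition $8\epsilon\alpha_\epsilon\le\alpha^2$ is $(\alpha-4\epsilon)^2\ge0$.

Put $b=\epsilon/\alpha$, $u=A(n,\alpha)$, $v=A(n,\alpha_\epsilon)$ and $\rho=1-\alpha_\epsilon$. Then $u\le v$, $nu\le1/\alpha$, $\rho^n\le v$ and $0\le B_n\le b+(1-b)u$. Multiplying $1=n\alpha_\epsilon v+\rho^n$ by $u$ gives $u\le(\alpha_\epsilon/\alpha)v+v^2$. Since $8\epsilon\alpha_\epsilon\le\alpha^2$, it follows that $2bu\le v/4+2bv^2$. Hence
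\[
B_n^2-b^2\le(1-b)\big[2bu+(1-b)u^2\big]\le(1-b)\big[v/4+(1+b)v^2\big]\le v/4+v^2 .
\]
For each $0\le j<n$,
\[
\sum_{k=0}^{n-1}\rho^{|j-k|}=\sum_{i=0}^{j}\rho^i+\sum_{k=j+1}^{n-1}\rho^{k-j}\ge\sum_{i=0}^{n-1}\rho^i=nv,
\]
so $v\le S(n,\alpha_\epsilon)$. Thus $4B_n^2\le4b^2+S(n,\alpha_\epsilon)+4v^2$, and \eqref{eq:mse} gives \eqref{eq:general}. \qed

\begin{thebibliography}{99}

\bibitem{AS} A. Arlotto and J. M. Steele. A central limit theorem for temporally non-homogenous Markov chains with applications to dynamic programming. arXiv:1505.00749, 2015.

\bibitem{Dob} R. L. Dobrushin. Central limit theorem for nonstationary Markov chains, I. \emph{Theory of Probability and its Applications}, 1:65--80, 1956.

\bibitem{HM} M. Hairer and J. C. Mattingly. Yet another look at Harris' ergodic theorem for Markov chains. In \emph{Seminar on Stochastic Analysis, Random Fields and Applications VI}, pages 109--117. Birkh\"auser, 2011.

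\bibitem{JMa} J. E. Johndrow and J. C. Mattingly. Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040, 2017.

\bibitem{JMb} J. E. Johndrow and J. C. Mattingly. Error bounds for approximations of Markov chains used in Bayesian sampling. arXiv:1711.05382, 2017.

\bibitem{JMMD} J. E. Johndrow, J. C. Mattingly, S. Mukherjee and D. B. Dunson. Optimal approximating Markov chains for Bayesian inference. arXiv:1508.03387, 2015. Statement numbers refer to the revised version with this title.

\bibitem{KCW} A. Korattikara, Y. Chen and M. Welling. Austerity in MCMC land: cutting the Metropolis--Hastings budget. In \emph{Proceedings of ICML}, pages 181--189, 2014. arXiv:1304.5299.

\bibitem{Mit} A. Y. Mitrophanov. Sensitivity and convergence of uniformly ergodic Markov chains. \emph{Journal of Applied Probability}, 42(4):1003--1014, 2005.

\bibitem{NR} J. Negrea and J. S. Rosenthal. Error bounds for approximations of geometrically ergodic Markov chains. arXiv:1702.07441, version of May 2017.

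\bibitem{RS} D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. \emph{Bernoulli}, 24(4A):2610--2639, 2018.

\bibitem{RSQ} D. Rudolf, A. Smith and M. Quiroz. Perturbations of Markov chains. arXiv:2404.10251, 2024.

\end{thebibliography}

\end{document}
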